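# Aligned or Not: What Muon Learns in Linear Attention from Almost Every Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dragutinović, Zhang and Ranganath solved the dynamics of simplified Muon on linear attention when there is one rank-one head per input dimension and each head starts on its own eigenvector of the data covariance. They left the unaligned case open. We resolve it for any number of heads, any head rank and almost every direction of small initialization. The total weight still grows at one common cubic rate along all learned eigenvectors, each until it saturates. When the total head rank is at least the input dimension, the error is of the order of the initialization scale, uniformly in time, and this order is optimal. With smaller total rank and a spectral gap, the leading principal components are selected. On bounded time intervals, the limit also holds with momentum and small discrete steps. Individual heads, however, do not follow the aligned solution. Every head takes part in every learned direction, and all value weights grow until the last direction is learned.

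## 1 Introduction and Background

Gradient descent from small initialization trains the heads of a linear attention layer one after another [16]. Dragutinović, Zhang and Ranganath [4] argued that Muon [8] removes this simplicity bias. Their theorem gives an exact solution of spectral gradient flow in which all heads grow together, and head $j$ learns the $j$-th eigenvector of the input covariance.

That solution assumes that head $j$ already points along eigenvector $j$ at time zero, with equal key, query and value magnitudes. Such initializations have measure zero. For gradient flow, one can appeal to an early phase in which heads align with eigenvectors. The authors of [4] point out that this argument is unavailable for spectral updates, and they treat random initialization and surplus heads by simulation only.

This paper determines what happens without alignment. Our contributions are:

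- We prove that the total weight follows the trajectory found in [4] from almost every small initialization, whenever the total head rank is at least the input dimension. The error bound has optimal order and holds through every saturation (Section 2).
- With smaller total rank, we prove that the leading principal components are selected and then learned at equal rates. Both results extend to discrete steps with momentum (Section 2).
- We show that the one-head-per-eigenvector description fails for almost every initialization, and we give the description that replaces it. In particular, all surplus heads become active (Section 3).

The takeaway is that equal-rate learning comes from the optimizer, whereas the specialization of heads in [4] comes from the initialization.

**Muon and spectral gradient flow.** If $G=U_1SU_2^\top$ is a compact SVD, write $\operatorname{orth}(G)=U_1U_2^\top$. This is a steepest ascent direction for the operator norm $\|\cdot\|$ [3]. On a diagonal matrix it takes entrywise signs. Our parameters are $\theta=(K,Q,v)$, where $v$ lists the entries of a diagonal value matrix, so we set

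$$\|\theta\|=\max(\|K\|,\|Q\|,\|v\|_\infty),\qquad \operatorname{Orth}(G)=\operatorname*{argmax}_{\|u\|\le1}\langle G,u\rangle .$$

The set $\operatorname{Orth}(G)$ contains the blockwise orthogonalization of $G$. It contains nothing else when all three blocks have full rank.

*Spectral gradient flow* (Spectral GF) means any absolutely continuous solution of $\dot\theta\in\operatorname{Orth}(-\nabla L(\theta))$. Solutions exist for all time [2]. Our theorems cover all of them, so the convention at rank-deficient gradients does not matter.

*Muon* with exact orthogonalization, momentum $\mu\in[0,1)$ and step size $\eta$ is

$$G_n=\mu G_{n-1}-\nabla L(\theta_n),\qquad \theta_{n+1}\in\theta_n+\eta\operatorname{Orth}(G_n),\qquad G_{-1}=0 .$$

We place $\theta_n$ at time $n\eta$ and interpolate linearly. A *run* with step size $\eta$ is such a curve if $\eta>0$, and a solution of Spectral GF if $\eta=0$.

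## 2 Linear Attention: Equal Learning Needs No Alignment

**Task.** We use in-context linear regression as in [4, 16]. A prompt contains $N$ pairs $(x_n,y_n)$ and a query $x_q$. The inputs are independent $\mathcal N(0,\Lambda)$ vectors in $\mathbb R^D$, and the labels are $y=w^\top x$ with $w\sim\mathcal N(0,I)$.

Let $\Lambda$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ and orthonormal eigenvectors $g_j$. For $\hat\Lambda=\frac1N\sum_nx_nx_n^\top$, the matrix $\mathbb E[\hat\Lambda^2]$ has the same eigenvectors, with eigenvalues

$$\hat\lambda_j=\lambda_j^2+\lambda_j(\lambda_j+\operatorname{tr}\Lambda)/N .$$

Put $s_j=\lambda_j/\hat\lambda_j$ and $T_j=s_j^{1/3}$. Then $T_1\le\dots\le T_D$.

**Model.** There are $H$ heads of rank $R$. Head $i$ has a value $v_i\in\mathbb R$ and key and query weights $K_i,Q_i\in\mathbb R^{R\times D}$. Stack these into $K,Q\in\mathbb R^{m\times D}$, where $m=HR$, and let $V=\operatorname{diag}(v_1I_R,\dots,v_HI_R)$. The prediction is

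$$\hat y_q=\Big(\frac1N\sum_ny_nx_n\Big)^{\!\top}Wx_q,\qquad W=K^\top VQ .$$

The population loss is

$$L=\tfrac12\mathbb E(y_q-\hat y_q)^2=\tfrac12\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda^2W)+\tfrac12\operatorname{tr}\big(W^\top\mathbb E[\hat\Lambda^2]W\Lambda\big).$$

Let $r=\min(m,D)$. The trajectory of interest is

$$W_*(t)=\sum_{j=1}^r\min(t^3,s_j)\,g_jg_j^\top .$$

**Assumptions.** We take $D\ge2$ and start from $\epsilon\theta_0$ with $\epsilon$ small. If $m<D$, we assume $\lambda_m>\lambda_{m+1}$, so that the leading $m$-dimensional eigenspace is well defined. Eigenvalues may otherwise repeat.

We first recall the known result.

**Theorem 2.1 (Aligned initialization [4]—Informal).** *Let $H=D$ and $R=1$. Suppose that $K_j(0)=Q_j(0)=\epsilon_jg_j^\top$ and $v_j(0)=\epsilon_j$, with $\epsilon_j$ infinitesimal. Then Spectral GF gives $W(t)=W_*(t)$ and $v_j(t)=\min(t,T_j)$.*

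**Theorem 2.2 (Almost every initialization—Informal).** *Let $H$ and $R$ be arbitrary. For almost every $\theta_0$, every solution of Spectral GF from $\epsilon\theta_0$ satisfies*

$$\sup_{t\ge0}\|W(t)-W_*(t)\|=O(\epsilon^\gamma),\qquad \gamma=\begin{cases}1,&m\ge D,\\ 1-\lambda_{m+1}^2/\lambda_m^2,&m<D.\end{cases}$$

*Muon with $\eta/\epsilon$ small enough has error $O(\epsilon^\gamma+\sqrt\eta)$ on bounded time intervals.*

The formal version is Theorem B.2. It applies with probability one to Gaussian initialization.

For $m\ge D$, the matrix $W_*(t)$ is the unique minimizer of the loss subject to $\|W\|\le t^3$; see (B.6). Any method that moves $\theta$ at speed at most one in $\|\cdot\|$ has $\|W(t)\|\le(t+\epsilon\|\theta_0\|)^3$. Hence **Spectral GF from random initialization has, at every time and up to $O(\epsilon)$, the lowest loss that its speed allows.**

For $m<D$, a preference for the leading principal components survives. It decides which directions are learned, although those directions then grow together.

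The proof has two stages. Near the origin, the dynamics preserves volume. We use this to show that $\theta(t)/t$ almost surely approaches a configuration in which keys and queries agree up to signs and have orthonormal rows or columns. Once directions begin to saturate, the vector field is discontinuous along the trajectory and cannot be linearized. There we compare the steepest descent direction with an explicit competitor, and show that the loss stays close to the best attainable value.

## 3 Heads Do Not Specialize

Theorems 2.1 and 2.2 agree on the function that the layer computes. They differ on how the heads share the work.

**Theorem 3.1 (Dynamics of the heads—Informal).** *For almost every $\theta_0$, the following hold in the limit of small initialization and step size.*

1. *Every head has $|v_i(t)|=t$ up to the last saturation time $T_r$.*
2. *For $0<t\le T_j$ and $j\le r$, every head supplies a fixed, strictly positive fraction of $g_j^\top Wg_j$.*
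3. *After the signs of the values are absorbed into the queries, the key–query product along $g_j$ is $\min(t^2,s_j/t)$ on $[0,T_r]$.*

The formal version is Theorem B.3. The mechanism is as follows. Each head has a component along the slowest direction $g_r$, so its value receives a nonzero gradient until $T_r$. Orthogonalization turns that gradient into a full-speed update. Directions that have already saturated must then be held in place by shrinking the key–query product.

Thus **the key–query product rises and then falls along every direction that saturates before $T_r$**, which never happens in the aligned solution. The first two statements also prove that all heads become active when $H>D$, as observed numerically in [4].

## 4 Discussion

The aligned solution of [4] predicts the learned function correctly for almost every small initialization. It does not predict the weights. For almost every initialization, each principal component is spread over all heads while it is learned. This gives a rigorous instance, in the linear model, of the concern in [4] that Muon may divide a single concept among several heads.

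**Limitations and Future Work.** As in the theory of [4], we use population gradients, exact orthogonalization and the reduced parameters $(K,Q,v)$. We do not cover finitely many Newton–Schulz steps, per-head orthogonalization or softmax attention. Our constants depend on $\theta_0$ and are not explicit. The discrete result needs a step size that is small relative to the initialization. Finally, we describe the individual weights only up to $T_r$.

## References

[1] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.

[2] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[4] S. Dragutinović, Y. Zhang and R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

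[5] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.

[6] M. Hirsch, C. Pugh and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583, 1977.

[7] T. Jacobs and R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

[8] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[9] C. Kang, J. Yun, B. Shin, Y. Cho and C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.

[10] X. Li, Q. Di, Y. Cao and Q. Gu. Muon learns facts better: Understanding the role of spectral orthogonalization. arXiv:2610.02798, 2026.

[11] J. Ma, Y. Huang, Y. Chi and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

[12] M. Rhee, J. Simon and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

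[13] B. Swenson, R. Murray and S. Kar. On best-response dynamics in potential games. *SIAM J. Control Optim.* 56, 2018.

[14] B. Vasudeva et al. How Muon's spectral design benefits generalization: A study on imbalanced data. 2026.

[15] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, 2004.

[16] Y. Zhang, A. Singh, P. Latham and A. Saxe. Training dynamics of in-context learning in linear attention. ICML, 2025.

## A Extended Related Work

The model and its gradient flow analysis come from [16]. The curve $W_*$ for $H=D$, and the question of removing alignment, come from [4].

**Spectral updates in factorized models.** Equal-rate learning in aligned linear networks is due to Vasudeva et al. [14]; see [7] for the effect of minibatch noise. Kang et al. [9] prove approximately uniform growth for a smoothed flow on two factors, one of which starts at zero. Ma et al. [11] prove convergence rates for symmetric factorization from scaled orthonormal initialization, and for a linear transformer with one merged weight matrix. Li et al. [10] study single-head linear attention initialized on a low-dimensional invariant manifold.

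Rhee, Simon and Karkada [12] give a non-rigorous account of alignment from random initialization with two factors. They find an exponent of the same form as our $\gamma$ in a two-dimensional rank-one example. They also note Hamiltonian structure in special cases, and oscillation traps when the step size is comparable to the initialization.

These works do not determine the unaligned dynamics of separate keys, queries and per-head values.

**Best-response dynamics.** In logarithmic time, our flow near the origin is best-response dynamics in a game with common payoff. For finite regular potential games, Swenson, Murray and Kar [13] exclude mixed equilibria by showing that they would be reached in finite time, while the flow cannot collapse volume. We borrow that strategy in Lemmas B.4 and B.7. Their theorem does not apply here, since our strategy sets are operator-norm balls and the equilibria are not isolated. The covering argument at the end of Lemma B.4 is classical; see Aizenman [1].

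## B Theory on Linear Attention

**Assumption B.1.** $D\ge2$, $\Lambda\succ0$ and $\lambda_r>\lambda_{r+1}$, where $\lambda_{D+1}:=0$.

Set $\gamma=1-\lambda_{r+1}^2/\lambda_r^2$ and $P_r=\sum_{j\le r}g_jg_j^\top$. The momentum $\mu\in[0,1)$ is fixed.

**Theorem B.2 (Total weight).** *Under Assumption B.1, for Lebesgue-almost every $\theta_0$ and every $T<\infty$, there are $\epsilon_0,\kappa,C>0$ with the following property. Every run from $\epsilon\theta_0$ with $0<\epsilon\le\epsilon_0$ and $0\le\eta\le\kappa\epsilon$ satisfies*

$$\sup_{0\le t\le T}\|W(t)-W_*(t)\|\le C(\epsilon^\gamma+\sqrt\eta).$$

*For $\eta=0$, one may take $T=\infty$.*

**Theorem B.3 (Heads).** *Under Assumption B.1, almost every $\theta_0$ determines signs $\sigma\in\{\pm1\}^H$ and a matrix $O\in\mathbb R^{m\times D}$ with $O^\top O=P_r$, such that no entry of $Og_1,\dots,Og_r$ is zero and the following holds. Let $\Sigma=\operatorname{diag}(\sigma_iI_R)$. Along any sequence of runs from $\epsilon\theta_0$ with $\epsilon\to0$ and $\eta/\epsilon\to0$:*

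1. *$v(t)\to t\sigma$ uniformly on $[0,T_r]$.*
2. *For $j\le r$, both $K(t)g_j$ and $\Sigma Q(t)g_j$ tend to $t\,Og_j$ uniformly on $[0,T_j]$.*
3. *$K(t)^\top\Sigma Q(t)\to\sum_{j\le r}\min(t^2,s_j/t)\,g_jg_j^\top$ uniformly on $[0,T_r]$.*

The fraction supplied by head $i$ in Theorem 3.1 is therefore $|O_ig_j|^2$, where $O_i$ is the $i$-th block of rows of $O$.

**Setup.** We use $g_1,\dots,g_D$ as the coordinate basis. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Constants $c,C>0$ may change from line to line, but do not depend on $\epsilon$, $\eta$ or the run. We always take $\eta\le\epsilon\le1$. Define

$$B=\Lambda^2,\quad b_j=\lambda_j^2,\quad d_j=(\lambda_j\hat\lambda_j)^{1/2},\quad \langle X,Y\rangle_\Lambda=\sum_{j,l}\hat\lambda_j\lambda_lX_{jl}Y_{jl},\quad \beta=\epsilon^\gamma+\sqrt\eta .$$

Then $b_j=d_j^2s_j$. Up to a constant, the loss is $\ell(W)=-\langle B,W\rangle+\frac12|W|_\Lambda^2$.

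On a bounded time interval, every run is 1-Lipschitz in $\|\cdot\|$ and satisfies

$$\dot\theta\in\operatorname{Orth}(-\nabla L(\theta)+\xi),\qquad|\xi(t)|\le C\eta(t+\epsilon).\tag{B.1}$$

For the flow, take $\xi=0$. For Muon and $t\in[n\eta,(n+1)\eta]$, a positive multiple of $G_n$ is an average of the vectors $-\nabla L(\theta_{n-k})$, with weights at most $\mu^k$. The point $\theta_{n-k}$ is within $(k+1)\eta$ of $\theta(t)$, and $\nabla^2L=O(t+\epsilon)$ between them. Summing over $k$ gives (B.1).

### B.1 The Flow Near the Origin

The leading term of $-\ell$ is the trilinear form

$$F(\theta)=\langle B,K^\top VQ\rangle=\sum_iv_ia_i,\qquad a_i=\operatorname{tr}(K_iBQ_i^\top).$$

In Sections B.1 and B.2 we study

$$\dot\theta\in\operatorname{Orth}(\nabla F(\theta)),\qquad\theta(0)=\theta_0.\tag{B.2}$$

Here $\nabla F=(G_K,G_Q,a)$, with $G_K=VQB$ and $G_Q=VKB$. Since $\operatorname{orth}(G)G^\top=(GG^\top)^{1/2}$, wherever $G_K$ and $G_Q$ have full rank we have

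$$v_i\dot a_i=\operatorname{tr}_i(G_KG_K^\top)^{1/2}+\operatorname{tr}_i(G_QG_Q^\top)^{1/2}\ge0,\tag{B.3}$$

where $\operatorname{tr}_i$ is the trace of the $i$-th diagonal block. The inequality is strict if $v_iK_i\ne0$.

Call the zero sets of the polynomials $v_i$ and $a_i$ *walls*. If $m=D$, the zero sets of $\det K$ and $\det Q$ are also walls.

**Lemma B.4.** *For almost every $\theta_0$, the solution $\varphi_t(\theta_0)$ of (B.2) is unique and meets the walls only at isolated times. At all times, at least one of $K,Q$ has rank $r$. On these initial conditions, each map $\varphi_t$ preserves Lebesgue measure.*

*Proof.* **The singular set.** Let $\mathcal Z_0$ be the set of points at which one of the following holds:

- Two walls meet.
- $K$ or $Q$ has rank below $r$ (if $m\ne D$), or below $D-1$ (if $m=D$).
- Some $v_i=0$, and deleting head $i$ from $K$ or $Q$ leaves a matrix that is not of full rank.
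- Some $K_i=0$.

Since $D\ge2$, the wall polynomials are distinct and irreducible. Hence $\mathcal Z_0$ is algebraic of codimension at least two. Outside $\mathcal Z_0$ and the walls, (B.2) is an analytic ODE.

Take a point outside $\mathcal Z_0$ on a wall $\{h=0\}$. The variables on which $h$ depends have single-valued analytic velocities nearby, so $\dot h$ is an analytic function of $\theta$.

- If $h=v_i$, then $\dot h=\operatorname{sign}a_i\ne0$.
- If $h=a_i$, then $\dot h\ne0$ by (B.3).
- If $h=\det Q$, then $\dot h=\langle\operatorname{cof}Q,\operatorname{orth}(VKB)\rangle$, and $\operatorname{cof}Q$ has rank one. For fixed $Q$ and $v$, this vanishes only on a null set of $K$, because the polar factor of a Gaussian matrix is Haar distributed. The case $h=\det K$ is symmetric.

The wall points with $\dot h=0$ therefore form a semialgebraic set of codimension at least two. Add its closure to $\mathcal Z_0$ and call the result $\mathcal Z$. Outside $\mathcal Z$, at least one of $K,Q$ has rank $r$.

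**Crossing a wall.** Near a wall point outside $\mathcal Z$, the vector fields on the two sides extend to analytic fields $X^\pm$. This is clear for $\operatorname{sign}a_i$.

Suppose that $G\in\{G_K,G_Q\}$ loses rank on the wall. Locally it has constant rank $p$ on the wall, and its $r$-th singular value is at least $c|h|$ off the wall. The projector $P$ onto its top $p$ right singular vectors is analytic. Since $G(I-P)$ vanishes on the wall, it equals $hG_1$ with $G_1$ analytic. Off the wall, $G_1$ has exactly $r-p$ nonzero singular values, all at least $c$. By continuity, the same holds on the wall. Now

$$\operatorname{orth}(G)=\operatorname{orth}(GP)+\operatorname{sign}(h)\operatorname{orth}(G_1),$$

and $\operatorname{orth}$ is analytic on matrices of fixed rank. This gives the extensions.

Every solution thus crosses the wall transversally, following $X^-$ on one side and $X^+$ on the other. Solutions are unique in both time directions until they reach $\mathcal Z$. Before then, $\varphi_t$ is injective and locally bi-Lipschitz.

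**Volume.** Off the walls, the velocity of each of $K,Q,v$ depends only on the other two. The field therefore has divergence zero. A crossing from $X^-$ to $X^+$ multiplies the Jacobian of the flow by

$$I+(X^+-X^-)\nabla h^\top/\dot h .$$

This matrix has determinant one, because $\dot h$ is the same on both sides. So $\varphi_t$ preserves measure on the set of points that have not reached $\mathcal Z$ by time $t$.

Finally, consider the points with $\|\theta_0\|\le S$ that first reach $\mathcal Z$ at a time in $(0,S]$. At the last multiple of $\delta$ strictly before that time, the solution is within $\delta$ of $\mathcal Z$. The $\delta$-neighborhood of a bounded semialgebraic set of codimension at least two has volume $O(\delta^2)$ [15, Chapter 5]. These points therefore have measure at most $(S/\delta+1)\,O(\delta^2)$. Let $\delta\to0$, and then $S\to\infty$. ∎

From now on, $\theta_0$ is as in Lemma B.4.

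**Lemma B.5.** *For each head there is a sign $\sigma_i$ such that $\dot v_i=\sigma_i$ for all $t>|v_i(0)|$.*

*Proof.* By (B.3), $\frac d{dt}(v_ia_i)\ge|a_i|>0$ except at isolated times. So $v_ia_i$ is strictly increasing. While it is negative, $|v_i|$ decreases at unit speed. Hence $v_ia_i>0$ for all $t>|v_i(0)|$, and $a_i$ has constant sign from then on. ∎

The linear isometry $(K,Q,v)\mapsto(K,\Sigma Q,(\sigma_iv_i)_i)$ preserves $W$, Lebesgue measure and all the dynamics under study. We may therefore restrict to initial conditions with $\sigma=\mathbf 1$.

### B.2 Convergence to an Orthonormal Frame

Put $x=\theta/t$ and $\tau=\log t$, and let a prime denote $d/d\tau$. Then $x'\in\operatorname{Orth}(\nabla F(x))-x$. In this subsection, $K,Q,v$ denote the components of $x$.

**Lemma B.6.** *Every limit point of $x$ has the form $(O,O,\mathbf 1)$, where $O^\top O$ is an orthogonal projector commuting with $B$. Its rank $p$ is the same for all limit points.*

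*Proof.* We have

$$F(x)'=\|\nabla F(x)\|_*-\langle\nabla F(x),x\rangle .$$

The right side is at least $-Ce^{-\tau}$, because $\|x\|\le1+\|\theta_0\|e^{-\tau}$. Since $F(x)$ is bounded, it converges. The right side is also Lipschitz in $\tau$, so it tends to zero. Every limit point therefore satisfies $x\in\operatorname{Orth}(\nabla F(x))$, and it has $v=\mathbf 1$ by Lemma B.5.

If $U$ maximizes $\langle G,U\rangle$ over $\|U\|\le1$, then $U^\top G\succeq0$ and $UU^\top G=G$. At a limit point, with $W=K^\top Q$, this gives

$$WB\succeq0,\qquad W^\top B\succeq0,\qquad KW=Q,\qquad QW^\top=K .$$

Symmetry of the first two matrices yields $WB^2=BW^\top B=B^2W$. So $W$ commutes with $B$, and it follows that $W=W^\top\succeq0$.

The last two identities give $K=KW^2$. Multiplying by $Q^\top$ gives $W=W^3$, so $W$ is an orthogonal projector. Then $K=KW^2=KW=Q$.

The limit set is connected, and the rank $\operatorname{tr}W$ is continuous on it. So the rank is constant. ∎

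**Lemma B.7.** *The rank $p$ equals $r$.*

*Proof.* Suppose $p<r$, and let $Y=KBQ^\top V\in\mathbb R^{m\times m}$. At each time, choose a nearest limit point $(\bar O,\bar O,\mathbf 1)$. As $\tau\to\infty$, we have $Y=\bar OB\bar O^\top+o(1)$. The matrix $\bar OB\bar O^\top$ has $p$ eigenvalues that are at least $b_D$, and its other eigenvalues are zero.

For large $\tau$, let $\Pi$ be the spectral (Riesz) projector of $Y$ for the disc $|z|<b_D/2$. It depends analytically on $Y$, has rank $m-p$, and equals $I-\bar O\bar O^\top+o(1)$. Define

$$\Phi=\operatorname{tr}(\Pi Y),\qquad J_K=\Pi^\top G_K,\qquad J_Q=V\Pi V^{-1}G_Q,\qquad\rho=|J_K|+|J_Q| .$$

Then $\rho\to0$. Also $\rho>0$, since otherwise both $K$ and $Q$ would have rank at most $p$, contrary to Lemma B.4. From

$$\Pi Y=\Pi Y\Pi=V^{-1}J_QB^{-1}J_K^\top$$

we get $|\Pi Y|+|\Phi|\le C\rho^2$.

Because $\Pi$ is a projector commuting with $Y$, we have $\operatorname{tr}(\Pi'Y)=0$. Using $V'=I-V$, we obtain for almost every large $\tau$

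$$\Phi'=\langle\operatorname{orth}(G_K),J_K\rangle+\langle\operatorname{orth}(G_Q),J_Q\rangle+\operatorname{tr}(\Pi YV^{-1})-3\Phi .$$

The last two terms are $O(\rho^2)$. To bound the first two, note that $\Pi Y(I-\Pi)=(I-\Pi)Y\Pi=0$ implies

$$J_KK^\top(I-\Pi^\top)=0,\qquad J_QQ^\top V(I-\Pi)=0 .$$

In both identities, the factor multiplying $J$ is $\bar O^\top+o(1)$. So $J\bar O^\top=o(|J|)$ for each of the two pairs $(G,J)$.

Since $G=\bar OB+o(1)$, the projectors onto its top $p$ left and right singular vectors are $\bar O\bar O^\top+o(1)$ and $P_G=\bar O^\top\bar O+o(1)$. Put $G_0=G(I-P_G)$. Then

$$JP_G=o(|J|),\qquad J(I-P_G)=\big(I-\bar O\bar O^\top+o(1)\big)G_0=G_0+o(|G_0|).$$

Hence $J=G_0+o(|J|)$, and for large $\tau$

$$\langle\operatorname{orth}(G),J\rangle=\|G_0\|_*+o(|J|)\ge|J|/2 .$$

We conclude that eventually $\Phi'\ge\rho/4>0$ and $\Phi'\ge c\sqrt{|\Phi|}$. Since $\Phi\to0$, the first inequality forces $\Phi<0$. The second then gives $(\sqrt{-\Phi})'\le-c/2$ on an unbounded interval, which is impossible. ∎

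Define

$$\mathcal E=\{(O,O,\mathbf 1):O^\top O\text{ is a rank-}r\text{ projector commuting with }B\},$$

$$\mathcal M=\{(O,O,\mathbf 1):O^\top O=P_r\}.$$

The set $\mathcal E$ consists of finitely many orbits under left multiplication by orthogonal matrices and right multiplication by orthogonal matrices commuting with $B$. Its components are therefore compact manifolds. By Assumption B.1, $\mathcal M$ is a union of components.

We have shown that $x$ approaches $\mathcal E$. It eventually solves $x'=f(x)$, where

$$f(x)=\big(\operatorname{orth}(VQB)-K,\ \operatorname{orth}(VKB)-Q,\ \mathbf 1-v\big)$$

is analytic near $\mathcal E$ and vanishes on it. We use the following standard result.

**Stable manifold theorem** ([5, Theorem 9.1]; see also [6]). *Let $\mathcal E_0$ be a compact connected manifold of equilibria of a smooth field $f$. Suppose that, at each of its points, $Df$ has exactly $\dim\mathcal E_0$ eigenvalues with zero real part and $k$ with positive real part. Then there is a $C^1$ manifold $\mathcal W\supset\mathcal E_0$ of codimension $k$ that contains every forward orbit staying sufficiently near $\mathcal E_0$. The orbit of each $x\in\mathcal W$ converges to a point $\pi(x)\in\mathcal E_0$, and $\pi$ is $C^1$.*

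**Lemma B.8.** *On $\mathcal M$, the derivative $Df$ is diagonalizable with constant spectrum. Its kernel is the tangent space of $\mathcal M$, and its nonzero eigenvalues are real and at most $-\gamma$.*

*For almost every $\theta_0$, the curve $x$ converges to a point $x_*=(O,O,\mathbf 1)\in\mathcal M$ such that no entry of $Og_1,\dots,Og_r$ is zero.*

*Proof.* **Linearization.** Fix $(O,O,\mathbf 1)\in\mathcal E$ and let $\mathcal T X=D\operatorname{orth}(OB)[XB]$. In the variables $X_K=\delta K+\delta V\,O$ and $X_Q=\delta Q+\delta V\,O$, the linearized equation is

$$X_K'=\mathcal TX_Q-X_K,\qquad X_Q'=\mathcal TX_K-X_Q,\qquad\delta v'=-\delta v .$$

To compute $\mathcal T$, choose an eigenbasis of $B$ and an orthonormal basis of $\mathbb R^m$ in which $O$ is the rectangular identity matrix. Let $\bar b_j$ be the eigenvalues of $B$ in this order. Differentiating the polar decomposition gives

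$$(\mathcal TX)_{jl}=\begin{cases}(\bar b_lX_{jl}-\bar b_jX_{lj})/(\bar b_j+\bar b_l),&j,l\le r,\\ X_{jl},&j>r,\\ (\bar b_l/\bar b_j)X_{jl},&l>r.\end{cases}$$

On the leading square block, this is a projection onto the antisymmetric matrices. So $\mathcal T$ is diagonalizable. Passing to $X_K\pm X_Q$ shows that $Df$ is diagonalizable, with eigenvalues among

$$0,\quad-1,\quad-2,\quad-1\pm\bar b_l/\bar b_j\qquad(j\le r<l\le D).$$

All the eigenvalues of the last type occur. The kernel is given by $\delta v=0$ and $X_K=X_Q\in\ker(\mathcal T-I)$. It is spanned by antisymmetric leading blocks, extra rows, and entries $(j,l)$ with $j\le r<l$ and $\bar b_j=\bar b_l$. These are exactly the tangent directions to $\mathcal E$.

On $\mathcal M$, all ratios $\bar b_l/\bar b_j$ are at most $1-\gamma$. This proves the first assertion. On $\mathcal E\setminus\mathcal M$, some ratio exceeds one, so $Df$ has a positive eigenvalue.

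**Almost sure convergence.** The stable manifold theorem applies to every component of $\mathcal E$. If $x$ approaches a component outside $\mathcal M$, then $\varphi_n(\theta_0)/n$ lies in its stable manifold for some integer $n$. That manifold is null, so by Lemma B.4 this happens only for a null set of $\theta_0$.

Near $\mathcal M$, the map $\pi$ is a $C^1$ retraction onto $\mathcal M$, and hence a submersion on a small neighborhood. There it pulls null subsets of $\mathcal M$ back to null sets. Under the invariant measure on $\mathcal M$, each $Og_j$ with $j\le r$ is uniform on the unit sphere. So the frames with a zero entry in one of these columns form a null set. Since $x_*=\pi(\varphi_n(\theta_0)/n)$ for all large integers $n$, Lemma B.4 completes the proof. ∎

### B.3 The Growth Phase

Fix $\theta_0$ and $x_*$ as in Lemma B.8. We now return to runs on the true loss.

**Lemma B.9.** *There is $t_1\in(0,T_1)$ with the following property. If $\epsilon$ and $\eta/\epsilon$ are small enough, every run from $\epsilon\theta_0$ has a point $\hat x\in\mathcal M$ such that*

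$$|\theta(t)-t\hat x|\le C\beta\qquad(0\le t\le t_1).$$

*Moreover, $\hat x\to x_*$ as $\epsilon\to0$ and $\eta/\epsilon\to0$.*

*Proof.* **Reaching a neighborhood of $x_*$.** Given $\delta>0$, choose $S\ge1$ with $|\varphi_S(\theta_0)/S-x_*|<\delta$. The curves $\theta^\epsilon(t)=\theta(\epsilon t)/\epsilon$ are 1-Lipschitz. By (B.1),

$$F(\theta^\epsilon(S))-F(\theta_0)\ge\int_0^S\|\nabla F(\theta^\epsilon)\|_*\,dt-C_S(\epsilon^3+\eta/\epsilon).$$

Any uniform limit, as $\epsilon,\eta/\epsilon\to0$, is 1-Lipschitz and satisfies this inequality without the error term. It therefore solves (B.2), and so equals $\varphi_t(\theta_0)$. By the Arzelà–Ascoli theorem, for small $\epsilon$ and $\eta/\epsilon$, the point $x=\theta/t$ is within $\delta$ of $x_*$ at time $t_0=S\epsilon$.

**Contraction.** All three blocks of $\nabla F(x_*)$ have full rank, and every $a_i$ is positive there. So for $x$ near $x_*$ and small $t\ge t_0$, equation (B.1) becomes

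$$x'=f(x,t^3)+O(\eta/t),$$

where $f(\cdot,\cdot)$ is analytic and $f(x,0)=f(x)$.

This field vanishes on $\mathcal M$. Indeed, for $x=(O,O,\mathbf 1)\in\mathcal M$ near $x_*$, the matrix $\Gamma=-\nabla\ell(t^3P_r)$ is diagonal and positive when $t<T_1$. Hence $\operatorname{orth}(O\Gamma)=O$ and $\dot v=\mathbf 1$.

Let $\bar x$ be the point of $\mathcal M$ nearest to $x$, and let $y=x-\bar x$. Then

$$x'=Df(\bar x)y+O(|y|^2+t^3|y|+\eta/t).$$

For each nonzero eigenvalue $\alpha$ of $Df(\bar x)$, let $\Pi_\alpha(\bar x)$ be its eigenprojector. By Lemma B.8, these projectors are smooth in $\bar x$ and annihilate $\bar x'$. Put $\zeta=\sum_\alpha|\Pi_\alpha y|$. Since $y$ is orthogonal to the kernel, $|y|\le\zeta\le C|y|$. Also $(\Pi_\alpha y)'=\Pi_\alpha x'+O(|x'||y|)$. It follows that

$$\zeta'\le-\gamma\zeta+C(\zeta+t^3)\zeta+C\eta/t,\qquad|x'|\le C(\zeta+\eta/t).\tag{B.4}$$

Choose the neighborhood of $x_*$ and $t_1\le\min(1,T_1/2)$, independently of $\delta$, so that $C(\zeta+t^3)\le\gamma/2$. While $x$ stays in this neighborhood and $t\le t_1$, integrating (B.4) gives

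$$\int(\zeta+|x'|)\,d\tau\le C(\delta+\eta/\epsilon),$$

with $C$ independent of $\delta$. For small $\delta$ and $\eta/\epsilon$, the curve therefore stays there until $t_1$. Set $\hat x=\bar x(t_1)$. Then $|\hat x-x_*|\le C(\delta+\eta/\epsilon)$, which proves the last assertion of the lemma.

Now fix one such $\delta$. The coefficient $C(\zeta+t^3)$ has bounded integral in $\tau$, so Grönwall's inequality gives

$$t^\gamma\zeta(t)\le C\Big(t_0^\gamma\zeta(t_0)+\eta\int_{t_0}^tu^{\gamma-2}\,du\Big)\le C\beta.\tag{B.5}$$

The last step uses $\eta t_0^{\gamma-1}\le\epsilon^\gamma$ if $\gamma<1$, and $\eta\log(1/\epsilon)\le\sqrt\eta$ if $\gamma=1$.

Hence $\zeta+|x'|\le C\beta/t$. Integrating in $\tau$ gives $|x(t)-\hat x|\le C\beta/t$ on $[t_0,t_1]$. On $[0,t_0]$, both $\theta(t)$ and $t\hat x$ are $O(\epsilon)$. ∎

### B.4 The Saturation Phase

Fix a finite $T\ge T_r$ and let $t\in[t_1,T]$. Write $W_*=\operatorname{diag}(w_j)$ and

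$$\Gamma_*=-\nabla\ell(W_*)=\operatorname{diag}(\varrho_j),\qquad\varrho_j=b_j-d_j^2w_j .$$

Call an index $j\le r$ *active* if $t<T_j$, and *saturated* otherwise. Active indices have $w_j=t^3$ and $\varrho_j>0$. Saturated indices have $\varrho_j=0$. For any $W$, expanding the quadratic $\ell$ gives

$$\ell(W)-\ell(W_*)=\sum_{j\text{ active}}\varrho_j(t^3-W_{jj})-\sum_{l>r}b_lW_{ll}+\tfrac12|W-W_*|_\Lambda^2.\tag{B.6}$$

**Lemma B.10.** *There are $c,\delta_0>0$ such that the following holds for all $t\in[t_1,T]$. Suppose that $\operatorname{rank}W\le r$ and $|W-W_*|\le\delta_0$. If $t<T_r$, suppose also that $\|W\|\le t^3$. Then*

$$\ell(W)-\ell(W_*)\ge c\Big(|W-W_*|^2+\sum_{j\text{ active}}\varrho_j(t^3-W_{jj})\Big).$$

*Proof.* The terms $t^3-W_{jj}$ are nonnegative. If $r=D$, the claim follows at once from (B.6).

Let $r<D$. Split $W$ into blocks $W^{11},W^{12},W^{21},W^{22}$ after index $r$, and put $\omega^2=|W^{12}|^2+|W^{21}|^2$. For small $\delta_0$, the block $W^{11}$ has a bounded inverse. The rank condition gives $W^{22}=W^{21}(W^{11})^{-1}W^{12}$, so

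$$W_{ll}=\sum_{j\le r}W_{lj}W_{jl}/w_j+O(\delta_0\omega^2)\qquad(l>r).\tag{B.7}$$

For active $j$, apply $u^\top W\bar u\le w_j(|u|^2+|\bar u|^2)/2$ to the vectors

$$u=g_j+\sum_{l>r}W_{lj}g_l/w_j,\qquad\bar u=g_j+\sum_{l>r}W_{jl}g_l/w_j .$$

This yields

$$t^3-W_{jj}\ge\sum_{l>r}\frac{W_{jl}^2+W_{lj}^2}{2w_j}-C\delta_0\omega^2 .$$

Substituting both estimates into (B.6) shows that $\ell(W)-\ell(W_*)$ is at least

$$\sum_{j\le r<l}\frac{(\varrho_j+w_j\hat\lambda_j\lambda_l)W_{jl}^2+(\varrho_j+w_j\hat\lambda_l\lambda_j)W_{lj}^2-2b_lW_{jl}W_{lj}}{2w_j}-C\delta_0\omega^2 .$$

Consider one numerator. By Cauchy–Schwarz, the geometric mean of its two diagonal coefficients is at least $\varrho_j+w_jd_jd_l$. This quantity is affine in $w_j\in[0,s_j]$.

- At $w_j=0$, it equals $b_j>b_l$.
- At $w_j=s_j$, it equals $s_jd_jd_l>s_ld_l^2=b_l$.

The second inequality holds because

$$(s_jd_j)^2=\frac{\lambda_j^2}{(1+1/N)\lambda_j+\operatorname{tr}\Lambda/N}$$

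is a strictly increasing function of $\lambda_j$ for fixed $\operatorname{tr}\Lambda$.

Each numerator is therefore positive definite, uniformly in $t$. For small $\delta_0$, we get $\omega^2\le C(\ell(W)-\ell(W_*))$. By (B.7), the middle sum in (B.6) obeys the same bound in absolute value. Moving it to the left side proves the lemma. ∎

**Lemma B.11.** *For small $\beta$, every run as in Lemma B.9 satisfies $|W(t)-W_*(t)|\le C\beta$ on $[t_1,T]$.*

*Proof.* **Removing the offset.** Write $\hat x=(\hat O,\hat O,\mathbf 1)$, and set

$$\nu=\theta(t_1)-t_1\hat x,\qquad\tilde\theta=\theta-\nu .$$

Then $|\nu|\le C\beta$, $\tilde\theta(t_1)=t_1\hat x$ and $\|\tilde\theta(t)\|\le t$. Define

$$\tilde W=W(\tilde\theta),\quad\tilde E=\tilde W-W_*,\quad E=W-W_*,\quad e_j=t^3-\tilde W_{jj},\quad\Delta=\ell(\tilde W)-\ell(W_*).$$

We have $\tilde E(t_1)=0$, and we work up to the first time at which $|\tilde E|=\delta_0$. Lemma B.10 gives

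$$|\tilde E|^2+\sum_{j\text{ active}}\varrho_je_j\le C\Delta.\tag{B.8}$$

**Active columns are nearly straight.** Let $j$ be active, and put $k=\tilde Kg_j$, $q=\tilde Qg_j$ and $o=\hat Og_j$. Since $k^\top\tilde Vq=t^3-e_j$ and $|k|,|q|,\|\tilde V\|\le t$, we have

$$t^2-|k|^2\le2e_j/t,\qquad|\tilde Vq-tk|^2\le2te_j .$$

Also $k=t_1o+(t-t_1)z$ with $|z|\le1$, so $|k|^2\le t^2-t_1(t-t_1)|z-o|^2$. This gives $|k-to|^2\le2e_j/t_1$. The same bounds hold with $k$ and $q$ exchanged. Therefore

$$|k-to|+|q-to|+|(\tilde V-tI)o|\le C\sqrt{e_j}.\tag{B.9}$$

The gradient of $\theta\mapsto W_{jj}$ at $\tilde\theta$ consists of $\tilde Vq$, $\tilde Vk$ and the headwise inner products of $k$ and $q$. Hence

$$|\nabla W_{jj}(\tilde\theta)-t^2\nabla W_{jj}(\hat x)|\le C\sqrt{e_j}.$$

If $r<D$, then $m=r$, and $\tilde W^{11}$ is a product of three bounded square matrices. It has a bounded inverse, so each factor does too. The formulas for $\tilde W^{12}$ and $\tilde W^{21}$ then show that $|\tilde Kg_l|+|\tilde Qg_l|\le C|\tilde E|$ for $l>r$. Hence $|\nabla W_{ll}(\tilde\theta)|\le C|\tilde E|$.

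**A competing direction.** Let $A$ be diagonal, with entry $-\frac12$ at saturated indices and $1$ elsewhere. For any parameter vector, write $(K,Q,v)^A=(KA,QA,v)$. The competitor is $\tilde\theta^A/t$, which has norm at most one. We have

$$DW(\theta)[\theta^A]=\mathcal AW:=AW+WA+W,\qquad\mathcal AW_*=t\dot W_* .$$

Put

$$Z=W-\tilde W,\qquad Z^A=DW(\theta)[\nu^A],\qquad c_j=\langle\nabla W_{jj}(\hat x),\nu\rangle,\qquad\psi(t)=t^2\sum_{j\le r}\varrho_jc_j .$$

Both $Z$ and $Z^A$ are $O(\beta)$. The entry $W_{jj}$ depends only on $v$ and the $j$-th columns of $K$ and $Q$. So the gradient estimates above give, for both $X=Z$ and $X=Z^A$,

$$X_{jj}=t^2c_j+O(\beta\sqrt{e_j}+\beta^2)\quad(j\text{ active}),\qquad X_{ll}=O(\beta|\tilde E|+\beta^2)\quad(l>r).\tag{B.10}$$

With (B.8), this implies

$$\langle\Gamma_*,X\rangle=\psi+O(\beta\sqrt\Delta+\beta^2).\tag{B.11}$$

**The Lyapunov function.** Let $\Psi=\ell(W)-\ell(W_*)+\psi$, which is Lipschitz in $t$. Since

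$$\ell(W)-\ell(\tilde W)=-\langle\Gamma_*,Z\rangle+\langle\tilde E,Z\rangle_\Lambda+\tfrac12|Z|_\Lambda^2,$$

we have $\Psi=\Delta+O(\beta\sqrt\Delta+\beta^2)$. In particular,

$$\Delta\le2\Psi+C\beta^2,\qquad\Psi(t_1)\le C\beta^2.\tag{B.12}$$

By (B.1), the run decreases the loss at least as fast as the competitor, up to $C\eta$:

$$\frac d{dt}\ell(W)\le\frac1t\langle\nabla\ell(W),\mathcal AW-Z^A\rangle+C\eta .$$

Now use $\langle\nabla\ell(W),\cdot\rangle=-\langle\Gamma_*,\cdot\rangle+\langle E,\cdot\rangle_\Lambda$ and $\mathcal AW=t\dot W_*+\mathcal AE$. We obtain

$$\dot\Psi\le\langle E,\dot W_*\rangle_\Lambda-\frac1t\langle\Gamma_*,\mathcal AE-Z^A\rangle+\frac1t\langle E,\mathcal AE-Z^A\rangle_\Lambda+\dot\psi+C\eta .$$

We treat the first four terms in order.

1. For active $j$, (B.10) gives
$$E_{jj}=-e_j+t^2c_j+O(\beta\sqrt{e_j}+\beta^2)\le t^2c_j+C\beta^2 .$$
So the first term is at most $3t^4\sum_{j\text{ active}}d_j^2c_j+C\beta^2$.
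2. Since $A_{jj}=1$ whenever $\varrho_j\ne0$, we have $\langle\Gamma_*,\mathcal AE\rangle=3\langle\Gamma_*,\tilde E+Z\rangle$. Also $\langle\Gamma_*,\tilde E\rangle=\frac12|\tilde E|_\Lambda^2-\Delta=O(\Delta)$. By (B.11), the second term is $-2\psi/t+O(\Delta+\beta^2)$.
3. The third term is $O(\Delta+\beta^2)$, by (B.8).
4. Direct differentiation gives $\dot\psi=2\psi/t-3t^4\sum_{j\text{ active}}d_j^2c_j$.

All terms linear in $\nu$ cancel. Since $\eta\le\beta^2$, we are left with $\dot\Psi\le C(\Delta+\beta^2)$. Together with (B.12), Grönwall's inequality gives

$$\Psi\le C\beta^2,\qquad\Delta\le C\beta^2.\tag{B.13}$$

Thus $|\tilde E|\le C\beta<\delta_0$ for small $\beta$, and the estimates hold up to time $T$. Finally, $|E|\le|\tilde E|+|Z|\le C\beta$. ∎

### B.5 Proofs of Theorems B.2 and B.3

*Proof of Theorem B.2.* Take $\theta_0$ as in Lemma B.8, after the sign change that follows Lemma B.5. On $[0,t_1]$ we have $W(t\hat x)=t^3P_r=W_*(t)$, so Lemma B.9 gives the bound. Lemma B.11 gives it on $[t_1,T]$.

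Now let $\eta=0$ and $t\ge T_r$. Then $W_*$ is constant, the loss is nonincreasing, and $\psi(T_r)=0$. By Lemma B.10 at time $T_r$ and by (B.13),

$$c|W(t)-W_*|^2\le\ell(W(t))-\ell(W_*)\le\Psi(T_r)\le C\beta^2$$

for as long as $|W(t)-W_*|\le\delta_0$. For small $\beta$, continuity shows that this holds for all time. ∎

*Proof of Theorem B.3.* Take $\sigma$ from Lemma B.5 and $O$ from Lemma B.8. As before, we may assume $\sigma=\mathbf 1$. The functions in the statement are uniformly Lipschitz on $[0,T_r]$, so it suffices to prove pointwise convergence in the interior of each interval.

For $t\le t_1$, all three claims follow from Lemma B.9. For $t_1\le t<T_j$, equations (B.8) and (B.13) give $e_j\le C\beta^2/\varrho_j\to0$. Claim 2 follows from (B.9), because $\nu\to0$ and $\hat O\to O$.

Taking $j=r$ in (B.9) gives $(V-tI)Og_r\to0$ for $t<T_r$. No entry of $Og_r$ is zero, so claim 1 follows.

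Finally, claim 1 gives $W=tK^\top Q+o(1)$. Theorem B.2 then yields $K^\top Q\to W_*/t$, which is claim 3. ∎

## C Questions and Answers

- **Can the $O(\epsilon)$ error be improved when $m\ge D$?** No. Take $\eta=0$, and let $\theta_0$ lie within $\delta$ of a point $(O,O,\mathbf 1)\in\mathcal M$ with no zero row in $O$. Shift time so that the flow starts at $t_0=\epsilon$. The contraction step of Lemma B.9 applies directly, and the first inequality in (B.5) gives $W=t_1^3I+O(\delta\epsilon)$ at shifted time $t_1$. The elapsed time is $t_1-\epsilon$, where $W_*=(t_1-\epsilon)^3I$. For small $\delta$, the error is thus at least $c\epsilon$ on an open set of $\theta_0$.

- **Can "almost every" be replaced by "every"?** No. If $K(0)=Q(0)=0$, the gradient vanishes and the constant curve is a solution.

- **Does Theorem B.3 contradict [4]?** No. The aligned initialization leads to $O=I$ in the eigenbasis. This frame has zero entries, so it belongs to the null set removed in Lemma B.8. Those zeros are what allow head $j$ to stop at $T_j$.
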